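\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}
\allowdisplaybreaks
\newtheorem{thm}{Theorem}
\newtheorem{lm}{Lemma}
\newtheorem{crl}{Corollary}
\newtheorem{asmp}{Assumption}
\newtheorem{rmk}{Remark}
\newcommand{\cS}{\mathcal S}
\newcommand{\cA}{\mathcal A}
\newcommand{\W}{\bm W}
\newcommand{\J}{\bm J}
\newcommand{\I}{\bm I}
\newcommand{\G}{\bm G}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\KL}[2]{\mathsf{KL}(#1\,\|\,#2)}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}

\title{Last-Iterate Convergence and Lower Bounds for\\
Federated Natural Policy Gradient Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In federated multi-task reinforcement learning, $N$ agents with private rewards
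and common dynamics seek one policy that is optimal for their average reward,
while communicating over a graph. The federated natural policy gradient method
(FedNPG) of Yang, Cen, Wei, Chen and Chi is known to reach accuracy $\varepsilon$
in $O(\sqrt N\varepsilon^{-3/2})$ iterations, in a sense averaged over both time
and agents. Centralized NPG needs $O(\varepsilon^{-1})$ iterations.

We prove that, with no change to the algorithm and no added assumption, the last
iterate of every agent is $\varepsilon$-optimal after
\[
\widetilde O\Big(\frac{1}{(1-\gamma)^2(1-\sigma)^2\varepsilon}
+\frac{1}{(1-\gamma)^{5/2}(1-\sigma)\varepsilon}\Big)
\]
iterations, where $\gamma$ is the discount factor and $1-\sigma$ is the spectral
gap. The bound is free of the number of states and polylogarithmic in $N$. Its
first term is necessary for every constant learning rate, because too large a
rate can drive all agents to a suboptimal policy. With entropy regularization of
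strength $\tau$, we improve the known complexity from order $N/\tau^2$ to order
$1/\tau$, up to logarithms. The upper bounds tolerate inexact policy evaluation.
\end{abstract}

\tableofcontents

\section{Introduction}

Agents that act in the same environment often value its outcomes differently.
Federated multi-task reinforcement learning (RL) asks them to agree on a policy
that maximizes their average return. Each agent can evaluate policies only under
its own reward, and can talk only to its neighbors in a network.

\citet{yang} introduced FedNPG for this problem. It combines the natural policy
gradient (NPG) update with gossip averaging of log-policies and a tracker of the
global Q-function. Their main theorem gives a global rate that does not depend on
the number of states. On a general network, however, that rate is $t^{-2/3}$ after
$t$ iterations, and it concerns the time-averaged suboptimality of a mean policy
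that no agent holds. For centralized NPG, the last iterate converges at rate $1/t$
\citep{agarwal}. The regularized guarantee has a similar gap: its learning rate
must be proportional to the regularization parameter $\tau$, which leads to a
complexity of order $1/\tau^2$. This raises a question:
\begin{center}
\emph{Does FedNPG attain the \textbf{last-iterate rate of centralized NPG},\\
and what price must it pay for the \textbf{network}?}
\end{center}

\subsection{Our contributions}

We answer the question up to logarithmic factors in the accuracy, the spectral gap
and the number of agents. Table~\ref{tab} summarizes the results. Throughout,
$H=1/(1-\gamma)$.
\begin{itemize}
\item For vanilla FedNPG, we lower the iteration complexity from
$\varepsilon^{-3/2}$ to $\varepsilon^{-1}\sqrt{\log(1/\varepsilon)}$. The
guarantee holds for the last iterate of each agent, at all states. The factor
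$\sqrt N$ becomes at most $\log^2(2N)$, and $H^{9/2}$ becomes $H^{5/2}$.
\item For entropy-regularized FedNPG, we prove linear convergence with a learning
rate independent of $\tau$. The factor $NH^7/\tau^2$ in the complexity becomes
$H^{3/2}/\tau$, up to logarithms.
\item Policy evaluation errors of size $\delta$ cost $O(H^{3/2}\delta)$ in value.
\item On a three-agent instance, FedNPG ends at a suboptimal value whenever its
learning rate is at least $1000(1-\gamma)^2(1-\sigma)^2$. This yields a lower
bound that matches our upper bound \emph{up to a universal constant} when $N=3$
and the network is poorly connected.
\end{itemize}
Three limits should be kept in mind. First, outside the poorly connected regime,
our upper and lower bounds differ in the power of $H$ and by logarithms. Second,
our learning rate stays bounded as $\sigma\to0$, so the bounds of \citet{yang} can
be better when $\sigma$ is very close to zero. Third, we treat only tabular
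problems, and not their actor-critic method with function approximation.

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.7}
\begin{tabular}{llll}
\toprule
setting & result & iteration complexity & criterion\\
\midrule
unregularized & \citet{yang} &
$\frac{\sqrt N H^{9/2}}{(1-\sigma)\varepsilon^{3/2}}+\frac{\sqrt N}{(1-\sigma)^4}$
& time average, mean policy\\
& Corollary~\ref{crl:vanilla} &
$\frac{H^2}{(1-\sigma)^2\varepsilon}+\frac{H^{5/2}}{(1-\sigma)\varepsilon}$
& last iterate, every agent\\
& Theorem~\ref{thm:lower}(b) &
$\Omega\big(\frac{H^2}{(1-\sigma)^2\varepsilon}\big)$ & last iterate, every agent\\
\midrule
unregularized, lazy mixing & Corollary~\ref{crl:vanilla} &
$\frac{H^{5/2}}{(1-\sigma)\varepsilon}$ & last iterate, every agent\\
& Theorem~\ref{thm:lower}(c) &
$\Omega\big(\frac{H}{(1-\sigma)\varepsilon}\big)$ & last iterate, every agent\\
\midrule
regularized & \citet{yang} &
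$\frac{NH^7}{(1-\sigma)^2\tau^2}$ & last iterate\\
& Corollary~\ref{crl:reg} &
$\frac{H}{(1-\sigma)^2\tau}+\frac{H^{3/2}}{(1-\sigma)\tau}$
& last iterate, every agent\\
\bottomrule
\end{tabular}
\caption{Iterations needed by exact FedNPG for accuracy $\varepsilon$, with
$\sigma\ge2/3$ and logarithmic factors omitted. Lazy mixing means that all
self-weights are at least $1/2$.}
\label{tab}
\end{table}

\subsection{Related work}

\paragraph{Global convergence of NPG methods.}
NPG is due to \citet{kakade}. Dimension-free rates were proved by \citet{agarwal}
without regularization and by \citet{cen} with it, and our performance improvement
step follows these two papers. Growing learning rates give linear convergence in
the centralized problem \citep{xiao}. \citet{muller} showed that the
continuous-time NPG flow traces the entropy-regularized optimal policies. This
central path property is the starting point of our Lemma~\ref{lm:opt}, which is a
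discrete-time, perturbed version of it. The regularized flow is known to converge
at a rate governed by $\tau$ alone \citep{kerimkulov}. \citet{barua} prove a lower
bound of order $1/t$ for finite-horizon NPG with a constant learning rate; the
small-rate case of our lower bound is of the same kind.

\paragraph{Federated multi-task RL.}
The closest work is \citet{yang}, whose bounds are the best we know of for FedNPG.
\citet{zeng} analyze decentralized policy gradient, with rates that depend on the
size of the state space. With a central server, \citet{zhu} obtain fast rates under
a gradient domination condition, and \citet{labbi} study softmax policy gradient
in heterogeneous environments.

\paragraph{Gradient tracking.}
The tracker in FedNPG comes from decentralized optimization \citep{nedic,qu}. The
special role of negative eigenvalues of the mixing matrix, and the benefit of
unrolling the disagreement recursion, appear in \citet{koloskova} and
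\citet{alghunaim}. Those analyses are Euclidean. We instead work in a norm that
moves with the policy. We control it by the total variance argument of
\citet{azar}, and its stability is a discrete analogue of the invariance of BMO
martingales under a change of measure \citep{kazamaki}.

\paragraph{Notation.}
Bold symbols denote matrices, or collections indexed by the agents
$n\in[N]=\{1,\dots,N\}$. For a matrix, $\norm{\cdot}_\infty$ is the largest
absolute row sum. We put $\J=\bm 1\bm 1^\top/N$. Operations on functions and
inequalities between them are pointwise. A function of $s$ is also regarded as a
function of $(s,a)$.

\section{Model and backgrounds}

\subsection{Markov decision processes}

Consider a Markov decision process (MDP) with finite state and action spaces $\cS$
and $\cA$, kernel $P$, reward $r:\cS\times\cA\to[0,1]$ and discount factor
$\gamma\in[0,1)$. Set
\[
H=\frac1{1-\gamma},\qquad L=\max\{1,\log|\cA|\}.
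\]
For a policy $\pi$ and functions $f(s,a)$ and $v(s)$, write
\[
\ip\pi f(s)=\sum_a\pi(a|s)f(s,a),\qquad
(Pv)(s,a)=\sum_{s'}P(s'|s,a)v(s'),\qquad P^\pi v=\ip\pi{Pv}.
\]
The resolvent $R^\pi=(I-\gamma P^\pi)^{-1}$ has nonnegative entries and row sums
$H$, and $R^\pi h\ge h$ for $h\ge0$. The divergence $\KL{\pi}{\pi'}$ is taken
state by state, so it is a function of $s$.

\subsection{Entropy-regularized RL}

As in \citet{yang}, the regularization parameter satisfies $0\le\tau\le1/L$, and
$\tau=0$ is the unregularized problem. We suppress $\tau$ in the notation and define
\[
V^\pi=R^\pi\ip\pi{r-\tau\log\pi},\qquad Q^\pi=r+\gamma PV^\pi .
\]
Both take values in $[0,2H]$. The optimal functions are $V^\star$ and $Q^\star$.
When $\tau>0$, the optimal policy $\pi^\star$ satisfies \citep{nachum}
\begin{equation}\label{eq:soft}
V^\star(s)=\tau\log\sum_a e^{Q^\star(s,a)/\tau},\qquad
\tau\log\pi^\star=Q^\star-V^\star .
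\end{equation}
We call $\pi$ \emph{$\varepsilon$-optimal} if
$\norm{V^\star-V^\pi}_\infty\le\varepsilon$.

\subsection{Natural policy gradient methods}

For a learning rate $\eta>0$, put
\[
\beta=\eta H,\qquad \alpha=1-\beta\tau .
\]
Under softmax parameterization, NPG replaces $\pi$ by the policy proportional to
$\pi^\alpha\exp(\beta Q^\pi)$.

\section{Federated NPG methods for multi-task RL}

\subsection{Federated multi-task RL}

Agent $n$ has a reward $r_n:\cS\times\cA\to[0,1]$, with value functions $V_n^\pi$
and $Q_n^\pi$. Symbols without an agent index refer to the average reward
$r=\frac1N\sum_nr_n$, so that $Q^\pi=\frac1N\sum_nQ_n^\pi$. Communication is
described by a mixing matrix.

\begin{asmp}
The matrix $\W\in[0,1]^{N\times N}$ is symmetric and doubly stochastic, and
$\sigma:=\norm{\W-\J}_2<1$.
\end{asmp}

This is the assumption of \citet{yang}, and it is in force throughout. We call $\W$
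\emph{lazy} if its diagonal entries are at least $1/2$. The network enters our
bounds through
\[
\ell=\log_2(2N),\qquad m=\frac{\ell}{1-\sigma},\qquad
\kappa=\begin{cases}\ell m&\text{if $\W$ is lazy},\\ m^2&\text{otherwise.}\end{cases}
\]
Note that $\kappa\ge m\ge1$.

\subsection{The FedNPG algorithm}

Agent $n$ holds logits $\theta_n^{(t)}$, the policy
$\pi_n^{(t)}=\mathrm{softmax}(\theta_n^{(t)})$, and a tracker $T_n^{(t)}$. In each
iteration it computes an estimate $q_n^{(t)}$ with
\[
\norm{q_n^{(t)}-Q_n^{\pi_n^{(t)}}}_\infty\le\delta .
\]
Exact evaluation is the case $\delta=0$. Starting from $\bm\theta^{(0)}=\bm0$ and
$\bm T^{(0)}=\bm q^{(0)}$, the agents iterate
\begin{equation}\label{eq:alg}
\bm\theta^{(t+1)}=\W\big(\alpha\bm\theta^{(t)}+\beta\bm T^{(t)}\big),\qquad
\bm T^{(t+1)}=\W\big(\bm T^{(t)}+\bm q^{(t+1)}-\bm q^{(t)}\big),
\end{equation}
where $\W$ acts on the agent index. These are Algorithms~1 and~2 of \citet{yang}
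with uniform initial policies. We omit their normalization of the logits, which
does not affect the policies.

For $\nu\in(0,1/2]$, our upper limit on the learning rate is
\begin{equation}\label{eq:eta}
\eta_\nu=c\,\min\Big\{\frac1{\kappa H^2},\ \frac{\sqrt\nu}{mH^{5/2}}\Big\},
\qquad c=10^{-6}.
\end{equation}
We have not tried to optimize numerical constants.

\subsection{Global convergence of FedNPG}

\paragraph{Convergence with exact policy evaluation.}
Our main result is the following. All upper bounds are proved in
Appendix~\ref{app:upper}.

\begin{thm}[Last-iterate convergence of exact FedNPG]\label{thm:vanilla}
Let $\tau=\delta=0$, $\nu\in(0,1/2]$ and $0<\eta\le\eta_\nu$. For all $t\ge0$ and
$n\in[N]$,
\begin{equation}\label{eq:vanilla}
\norm{V^\star-V^{\pi_n^{(t)}}}_\infty\le
22H\Big(1+\frac{\eta Ht}{L}\Big)^{-(1-\nu)} .
\end{equation}
\end{thm}

Thus a fixed learning rate gives any exponent below $1$, at all times
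simultaneously. Since $\eta_\nu$ depends on $\nu$ only through $\sqrt\nu$, we can
afford to take $\nu$ logarithmically small.

\begin{crl}[Iteration complexity of exact FedNPG]\label{crl:vanilla}
Let $\tau=\delta=0$, $0<\varepsilon\le H$, $\nu=1/\log(22H/\varepsilon)$ and
$0<\eta\le\eta_\nu$. Every $\pi_n^{(t)}$ is $\varepsilon$-optimal for all
$t\ge163L/(\eta\varepsilon)$. For $\eta=\eta_\nu$, this threshold is
\begin{equation}\label{eq:complexity}
O\Big(\frac L\varepsilon\Big(\kappa H^2+mH^{5/2}\sqrt{\log(22H/\varepsilon)}\Big)\Big).
\end{equation}
\end{crl}
\begin{proof}
We have $(22H/\varepsilon)^{1/(1-\nu)}\le(22H/\varepsilon)^{1+2\nu}
=22e^2H/\varepsilon\le\eta Ht/L$. Now apply \eqref{eq:vanilla}.
\end{proof}

Two cases deserve comment.
\begin{itemize}
\item \emph{General networks.} For $\sigma\ge2/3$, the bound
\eqref{eq:complexity} is never larger in order than that of \citet{yang}. Their
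first term in Table~\ref{tab} dominates our second. By the weighted AM--GM
inequality, their two terms sum to at least
$\sqrt NH^3/((1-\sigma)^2\varepsilon)$, which dominates our first.
\item \emph{Lazy mixing.} The complexity is
$\widetilde O(H^{5/2}/((1-\sigma)\varepsilon))$. Any $\W$ can be replaced by the
lazy matrix $(\I+\W)/2$, whose spectral gap is at least half as large.
\end{itemize}

\paragraph{Convergence with inexact policy evaluation.}
Evaluation errors may be arbitrary, and they do not accumulate over time.

\begin{thm}[Last-iterate convergence of inexact FedNPG]\label{thm:inexact}
For $0\le\delta\le H^{-1/2}$, Theorem~\ref{thm:vanilla} holds with
$22H^{3/2}\delta$ added to the right side of \eqref{eq:vanilla}.
\end{thm}

\begin{rmk}[Sample complexity]
With a generative model, a fixed policy can be evaluated to sup-norm accuracy
$\delta$ with high probability from $\widetilde O(H^3/\delta^2)$ samples per
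state-action pair \citep{li}. Take $\delta\asymp\varepsilon H^{-3/2}$ and fresh
samples in every iteration. Each agent then uses
\[
\widetilde O\Big(\frac{H^8}{(1-\sigma)^2\varepsilon^3}
+\frac{H^{8.5}}{(1-\sigma)\varepsilon^3}\Big)
\]
samples per pair. The same accounting in \citet[Remark~1]{yang} gives
$\widetilde O(\sqrt NH^{11.5}/((1-\sigma)\varepsilon^{3.5}))$ for small
$\varepsilon$. Neither bound is statistically optimal.
\end{rmk}

\subsection{Global convergence of FedNPG with entropy regularization}

With regularization the convergence is linear, and the learning rate need not
depend on $\tau$.

\begin{thm}[Linear convergence of entropy-regularized FedNPG]\label{thm:reg}
Let $0<\tau\le1/L$, $0\le\delta\le H^{-1/2}$ and $0<\eta\le\eta_{1/2}$. For all
$t\ge0$ and $n\in[N]$,
\begin{align*}
\norm{V^\star-V^{\pi_n^{(t)}}}_\infty
&\le22H\big(e^{-\eta\tau Ht/2}+\sqrt H\delta\big),\\
\norm{\log\pi^\star-\log\pi_n^{(t)}}_\infty
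&\le\frac{15H}\tau\big(e^{-\eta\tau Ht/2}+\sqrt H\delta\big).
\end{align*}
\end{thm}

\begin{crl}[Iteration complexity of entropy-regularized FedNPG]\label{crl:reg}
For $\delta=0$ and $\eta=\eta_{1/2}$, both errors are at most
$\varepsilon\in(0,H]$ after
$O\big(\frac{\kappa H+mH^{3/2}}{\tau}\log\frac{22H}{\tau\varepsilon}\big)$
iterations.
\end{crl}

\subsection{Lower bounds for FedNPG}

Centralized NPG converges for every learning rate. The next theorem, proved in
Appendix~\ref{app:lower}, shows that FedNPG does not, and that this limits its speed.

\begin{thm}[Lower bounds for exact FedNPG]\label{thm:lower}
There is a universal constant $c'>0$ with the following property. Let
$\tau=\delta=0$, $\gamma\in[1/2,1)$, $\sigma\in[2/3,1)$ and
$0<\varepsilon\le c'H$, and let $|\cA|$ be even. All instances below have
$\norm{\W-\J}_2=\sigma$.
\begin{enumerate}
\item[(a)] There is a three-agent instance such that, for every
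$\eta\ge1000(1-\sigma)^2/H^2$ and every $n$,
\[
\liminf_{t\to\infty}\norm{V^\star-V^{\pi_n^{(t)}}}_\infty\ge H/768 .
\]
\item[(b)] For every $\eta>0$, there are a three-agent instance and a time
$t\ge\frac{c'H^2\log|\cA|}{(1-\sigma)^2\varepsilon}$ at which some agent's policy
is not $\varepsilon$-optimal.
\item[(c)] For every $\eta>0$, there are a two-agent instance with lazy $\W$ and a
time $t\ge\frac{c'H}{(1-\sigma)\varepsilon}$ at which some agent's policy is not
$\varepsilon$-optimal.
\end{enumerate}
\end{thm}

In particular, suppose that $N=3$ and
$(1-\sigma)^2\log(22H/\varepsilon)\le1-\gamma$, with the parameters in the ranges
above. With the best constant learning rate, the worst-case number of iterations
to reach and keep accuracy $\varepsilon$ is then
\[
\Theta\Big(\frac{\log|\cA|}{(1-\gamma)^2(1-\sigma)^2\varepsilon}\Big).
\]
These lower bounds concern the iteration \eqref{eq:alg}. They do not apply to
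methods that share rewards, or that imitate a centralized method by gossiping to
near consensus between updates.

\section{Conclusions}

Up to logarithms, each agent in FedNPG converges at the $1/t$ rate of centralized
NPG. In the worst case the network costs a factor $(1-\sigma)^{-2}$, or
$(1-\sigma)^{-1}$ under lazy mixing, and no constant learning rate avoids this
cost. We do not know the exact power of $H$ on well-connected or lazy networks, nor
whether the factor $\sqrt{\log(H/\varepsilon)}$ can be removed. An extension to
function approximation also remains open.

\appendix

\section{Convergence analysis of FedNPG}\label{app:upper}

Disagreement between agents is driven by changes in their Q-functions.
\citet{yang} bound these changes by the sup-norm movement of the logits. When
$\tau=0$ that movement does not vanish, since suboptimal actions keep losing
weight. We measure movement by its variance under the current policy, and show that
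it decays at the same rate as our bound on the optimality gap.

\subsection{A local norm}

For a policy $\pi$ with full support, let $\Var_\pi f(s)$ be the variance of
$f(s,a)$ for $a\sim\pi(\cdot|s)$. Define
\[
\norm f_\pi=\norm{R^\pi\Var_\pi f}_\infty^{1/2},\qquad
\tn f_\pi=\max\{\norm f_\pi,\norm f_\infty\},\qquad
\widetilde Q^\pi=Q^\pi-\tau\log\pi .
\]
Then $\norm\cdot_\pi$ is a seminorm that vanishes on functions of $s$ alone, and
$\tn f_\pi\le\sqrt H\norm f_\infty$. The next two lemmas hold for every reward with
values in $[0,1]$, hence for $r$ and for each $r_n$. All lemmas are proved in
Appendix~\ref{app:lemmas}.

\begin{lm}[Total variance]\label{lm:var}
For every $h:\cS\to\mathbb R$, we have
$\norm{\gamma PR^\pi h}_\pi\le\sqrt2\,\norm{R^\pi|h|}_\infty$. Moreover,
\[
\norm{\log\pi}_\pi\le\sqrt{5H}\,L,\qquad \tn{Q^\pi}_\pi\le4H,\qquad
\norm{\widetilde Q^\pi}_\pi\le6H .
\]
\end{lm}

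\begin{lm}[Perturbation of a policy]\label{lm:pert}
Let $\pi'\propto\pi e^u$, where $\omega:=\tn u_\pi\le1/8$. Then:
\begin{enumerate}
\item[(a)] $e^{-3\omega}\norm f_\pi\le\norm f_{\pi'}\le e^{3\omega}\norm f_\pi$ for
all $f$.
\item[(b)] $R^{\pi'}|\ip{\pi'-\pi}f|\le2\omega\norm f_\pi$ for all $f$.
\item[(c)] Both $V^{\pi'}-V^\pi$ and $V^{\pi'}-\ip\pi{Q^{\pi'}-\tau\log\pi}$ have
sup norm at most $12H\norm u_\pi$, and
$\tn{Q^{\pi'}-Q^\pi}_\pi\le17H\norm u_\pi$.
\end{enumerate}
\end{lm}

\subsection{Analysis of FedNPG with and without regularization}

Let $\bar\theta_t$ and $\hat q_t$ be the averages over $n$ of $\theta_n^{(t)}$ and
$q_n^{(t)}$, and let $\bar\pi_t=\mathrm{softmax}(\bar\theta_t)$. Since $\W$ is
doubly stochastic, the trackers average to $\hat q_t$. Hence
\begin{equation}\label{eq:mean}
\bar\theta_{t+1}=\alpha\bar\theta_t+\beta\hat q_t .
\end{equation}
Write $\norm\cdot_{(t)}$ and $\tn\cdot_{(t)}$ for the norms at $\bar\pi_t$, and set
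\[
\mu=\beta Hm,\qquad \delta'=\sqrt H\delta,\qquad
w_t=\beta\sum_{k=0}^{t-1}\alpha^k,\qquad
\lambda_t=1+\frac{w_t}{L\alpha^t}=1+\frac\beta L\sum_{k=1}^t\alpha^{-k}.
\]
Note that $w_{t+1}=\alpha w_t+\beta$ and $\tau w_t=1-\alpha^t$. We prove the
following unified statement.

\begin{thm}\label{thm:formal}
Let $\nu\in(0,1/2]$, with $\nu=1/2$ if $\tau>0$. Suppose that $0<\eta\le\eta_\nu$
and $\delta'\le1$, and put $\phi_t=\lambda_t^{\nu-1}$. For all $t\ge0$ and
$n\in[N]$,
\[
\norm{V^\star-V^{\pi_n^{(t)}}}_\infty\le22H(\phi_t+\delta'),\qquad
\norm{\log\pi_n^{(t)}-\log\bar\pi_t}_\infty\le\tfrac18(\phi_t+\delta').
\]
If $\tau>0$, then also $\phi_t\le\alpha^{t/2}$ and
$\norm{\log\pi^\star-\log\pi_n^{(t)}}_\infty\le\frac{15H}\tau(\alpha^{t/2}+\delta')$.
\end{thm}

For $\tau=0$ we have $\lambda_t=1+\eta Ht/L$, which gives
Theorems~\ref{thm:vanilla} and~\ref{thm:inexact}. Theorem~\ref{thm:reg} follows
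from $\alpha\le e^{-\eta\tau H}$.

The proof tracks three error metrics:
\[
x_t=\max_n\tn{\theta_n^{(t)}-\bar\theta_t}_{(t)},\qquad
y_t=17Hx_t+\delta',\qquad
D_t=\max\big\{\norm{V^\star-V^{\bar\pi_t}}_\infty,\
\norm{\widetilde Q^{\bar\pi_t}}_{(t)}\big\}.
\]
Lemma~\ref{lm:var} gives $D_t\le6H$.

\paragraph{Step 1: the error recursions.}
The next two lemmas bound the disagreement and the optimality error in terms of
each other. Both assume that
\begin{equation}\label{eq:hyp}
t\ge1,\qquad \mu\le1/120,\qquad\delta'\le1,\qquad x_k\le1/8\ \text{ for all }k<t .
\end{equation}

\begin{lm}[Consensus recursion]\label{lm:cons}
Under \eqref{eq:hyp},
\[
Hx_t\le255\Big[H\mu e^{-t/(2m)}+\frac1m\sum_{k=1}^te^{-k/(2m)}
\big(\mu^2D_{t-k}+\beta H\kappa\,y_{t-k}\big)\Big].
\]
\end{lm}

\begin{lm}[Perturbed central path]\label{lm:opt}
Under \eqref{eq:hyp}, there are functions $U_t(s)$ and $b_t(s,a)$ with
\begin{equation}\label{eq:path}
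\log\bar\pi_t=w_tr+b_t+\gamma PU_t-U_t
\end{equation}
such that $B_t:=\alpha^{-t}\norm{b_t}_\infty$ satisfies
\begin{align}
B_t&\le L+2\beta H+\sum_{k=0}^{t-1}\beta\alpha^{-k-1}(3y_k+\beta\tau D_k),
\label{eq:B}\\
\lambda_tD_t&\le H(10+3B_t/L).\label{eq:D}
\end{align}
\end{lm}

\paragraph{Step 2: the induction hypothesis.}
By \eqref{eq:eta} and the choice of $\nu$,
\begin{equation}\label{eq:small}
\mu\le\beta H\kappa\le c,\qquad H\mu^2\le c^2\nu,\qquad
\beta\tau H\le2c\nu,\qquad\alpha\ge1/2 .
\end{equation}
Since $\alpha^{-t}=1+\tau L(\lambda_t-1)$ and $\tau L\le1$, we have
\begin{equation}\label{eq:lambda}
\tau L\lambda_t\le\alpha^{-t}\le\lambda_t,\qquad
\lambda_{t+1}=\lambda_t+\frac{\beta\alpha^{-t-1}}L
\le(1+2\beta)\lambda_t\le e^{1/(8m)}\lambda_t .
\end{equation}
In particular, $\alpha^{-t}\le e^{t/(8m)}$ and $e^{-t/(4m)}\le\phi_t\le1$. Put
$C_0=4\cdot17\cdot255$ and $C_1=28C_0$, so that $2C_1c\le1$. Define
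\[
\Psi_t=C_1\big(H\mu e^{-t/(4m)}+H\mu^2\phi_t\big)+2\delta' .
\]
We claim that, for all $t\ge0$,
\begin{equation}\label{eq:claim}
y_t\le\Psi_t,\qquad D_t\le21H(\phi_t+\delta').
\end{equation}
The first inequality implies
\begin{equation}\label{eq:x}
17x_t\le2C_1c\,\phi_t+\delta'/H\le\phi_t+\delta'\le2,
\end{equation}
and so $x_t\le1/8$. The claim holds at $t=0$, because $x_0=0$ and $D_0\le6H$. Fix
$t\ge1$ and assume it at all earlier times. Then \eqref{eq:hyp} holds.

\paragraph{Step 3: bounding the consensus error.}
By \eqref{eq:lambda}, we have $\phi_{t-k}\le e^{k/(4m)}\phi_t$ and
$\Psi_{t-k}\le e^{k/(4m)}\Psi_t$. Also $\sum_{k\ge1}e^{-k/(4m)}\le4m$.
Lemma~\ref{lm:cons} therefore gives
\[
y_t\le C_0\big[H\mu e^{-t/(4m)}+21H\mu^2(\phi_t+\delta')+c\Psi_t\big]+\delta' .
\]
Here $21C_0=\frac34C_1$, $21C_0H\mu^2\le\frac12$ and $C_0c\le\frac14$. Hence
$y_t\le\frac34\Psi_t+\frac14\Psi_t=\Psi_t$.

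\paragraph{Step 4: bounding the optimality error.}
For $k<t$, the induction hypothesis and \eqref{eq:small} give
\begin{align*}
3y_k+\beta\tau D_k
&\le3C_1H\mu e^{-k/(4m)}+(3C_1c^2+42c)\nu\phi_k+(6+21c)\delta'\\
&\le3C_1H\mu e^{-k/(4m)}+\tfrac\nu2\phi_k+7\delta' .
\end{align*}
We sum these terms with the weights
$\beta\alpha^{-k-1}=L(\lambda_{k+1}-\lambda_k)$. Using
$\alpha^{-k-1}\le2e^{k/(8m)}$ and $\lambda_{k+1}\le2\lambda_k$, we find
\[
\sum_{k<t}\beta\alpha^{-k-1}e^{-k/(4m)}\le18\beta m,\qquad
\sum_{k<t}\beta\alpha^{-k-1}\phi_k\le2L\int_1^{\lambda_t}z^{\nu-1}dz
=\frac{2L}\nu(\lambda_t^\nu-1).
\]
Thus \eqref{eq:B} yields
\begin{equation}\label{eq:Bfinal}
B_t\le L+2c+54C_1c^2+L(\lambda_t^\nu-1)+7L\lambda_t\delta'
\le L\lambda_t(2\phi_t+7\delta').
\end{equation}
By \eqref{eq:D}, $D_t\le H(10/\lambda_t+6\phi_t+21\delta')\le21H(\phi_t+\delta')$.
This completes the induction.

\paragraph{Step 5: passing to the local policies.}
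Lemma~\ref{lm:pert}(c) gives
$\norm{V^{\pi_n^{(t)}}-V^{\bar\pi_t}}_\infty\le12Hx_t$. The log-sum-exp function is
$1$-Lipschitz in the sup norm, so
$\norm{\log\pi_n^{(t)}-\log\bar\pi_t}_\infty\le2x_t$. With \eqref{eq:claim} and
\eqref{eq:x}, this proves the first two bounds of Theorem~\ref{thm:formal}.

Now let $\tau>0$. Then $\phi_t=\lambda_t^{-1/2}\le\alpha^{t/2}$ by
\eqref{eq:lambda}. Relations \eqref{eq:path} and \eqref{eq:Bfinal} hold at $t=0$
too, with $U_0=0$ and $b_0=-\log|\cA|$. By \eqref{eq:Bfinal} and \eqref{eq:lambda},
$\tau\norm{b_t}_\infty\le2\phi_t+7\delta'$. Put
\[
F=(1-\alpha^t)r+\tau b_t+\gamma P(\tau U_t).
\]
Equation \eqref{eq:path} reads $\tau\log\bar\pi_t=F-\tau U_t$, so
$\tau U_t=\tau\log\sum_ae^{F/\tau}$. Comparing with \eqref{eq:soft} gives
$\norm{\tau U_t-V^\star}_\infty\le\norm{F-Q^\star}_\infty$, and then
\[
\norm{F-Q^\star}_\infty\le\alpha^t+\tau\norm{b_t}_\infty
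+\gamma\norm{F-Q^\star}_\infty .
\]
It follows that $\tau\norm{\log\bar\pi_t-\log\pi^\star}_\infty
\le2\norm{F-Q^\star}_\infty\le14H(\alpha^{t/2}+\delta')$. Adding the consensus error
proves the last bound. \qed

\section{Analysis of the lower bounds}\label{app:lower}

Here $\tau=\delta=0$ and $\alpha=1$. In Appendices~\ref{app:large}
and~\ref{app:lazy} we take $\cA=\{\pm1\}$. For a larger even $|\cA|$, we make
$|\cA|/2$ copies of each action, which leaves the dynamics unchanged. In those two
sections all unspecified rewards are $1/2$, and we subtract $H/2$ from all values.

\subsection{Small learning rates}\label{app:small}

Take one state, and give all agents the same reward: $4\varepsilon/H$ for one
action and $0$ for the others. For any $\W$, every agent then runs centralized NPG.
At time $t$ it picks a bad action with probability
$(|\cA|-1)/(e^{4\eta\varepsilon t}+|\cA|-1)$. This is at least $1/3$ whenever
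\begin{equation}\label{eq:bandit}
t\le\frac{\log|\cA|}{4\eta\varepsilon},
\end{equation}
and at those times the gap is at least $4\varepsilon/3$.

\subsection{Large learning rates: proof of Theorem~\ref{thm:lower}(a) and (b)}
\label{app:large}

In the following instance, two agents oscillate forever between actions that are
equally good for the average reward. The oscillation lowers their own values, and
this misleads all agents at an earlier state.

\paragraph{Step 1: the instance.} Let
\[
\W=\begin{pmatrix}0&\sigma&1-\sigma\\ \sigma&0&1-\sigma\\
1-\sigma&1-\sigma&2\sigma-1\end{pmatrix},\qquad
\bm i=\begin{pmatrix}1\\-1\\0\end{pmatrix},\qquad
\bm j=\begin{pmatrix}1\\1\\-2\end{pmatrix}.
\]
Then $\W\bm i=-\sigma\bm i$ and $\W\bm j=\sigma'\bm j$, where
$\sigma'=3\sigma-2\in[0,\sigma)$.

The MDP has a root $o$, two inner states $s=\pm1$, and absorbing states $z_0$ and
$z_{s,a}$ for $s,a\in\{\pm1\}$. At the root, action $+1$ leads to a uniformly
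random inner state, and action $-1$ leads to $z_0$. At an inner state $s$, action
$a$ leads to the inner state $a$ or to $z_{s,a}$, each with probability $1/2$. The
rewards at the absorbing states do not depend on the action, and are
\[
r_n(z_0)=\frac12-\frac{\gamma^2}{96},\qquad
r_n(z_{s,a})=\frac12+\frac a4(i_n-sj_n)\in[0,1].
\]
The average reward is $1/2$ everywhere except at $z_0$. So action $-1$ at the root
loses $\gamma^3H/96\ge H/768$. It suffices to show that every agent picks it with
probability tending to one.

\paragraph{Step 2: reduction to a scalar recursion.}
Put $\rho=\gamma H/8$. Write agent $n$'s value of its current policy at an inner
state $s$ as $M_n+s\Delta_n$, with the time index suppressed. Its Q-function there is
\[
af_n-sa\rho j_n+\tfrac\gamma2M_n,\qquad\text{where } f_n=\rho i_n+\tfrac\gamma2\Delta_n .
\]
The iteration \eqref{eq:alg} is linear and acts in the same way on each $(s,a)$. So
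it applies separately to the coefficients of $a$ and of $sa$. The latter
coefficient of the Q-function is constant in time. Hence, up to a function of $s$,
\[
\theta_n^{(t)}(s,a)=a(X_n-sj_nY_t),\qquad Y_t=\beta\rho t(\sigma')^t ,
\]
for some numbers $X_n$. The mean action at $s$ is
$\tanh(X_n-sj_nY_t)=p_n-s\tilde p_n$, where
\[
p_n=\frac{\sinh2X_n}{\cosh2X_n+\cosh(2j_nY_t)},\qquad
\tilde p_n=\frac{\sinh(2j_nY_t)}{\cosh2X_n+\cosh(2j_nY_t)} .
\]
The Bellman equation is
$M_n+s\Delta_n=(p_n-s\tilde p_n)(f_n-s\rho j_n)+\frac\gamma2M_n$. It gives
\begin{equation}\label{eq:bell}
\Delta_n=-\rho\,\frac{j_np_n+i_n\tilde p_n}{1+\gamma\tilde p_n/2},\qquad
(1-\tfrac\gamma2)M_n=p_nf_n+\rho j_n\tilde p_n .
\end{equation}
If $(X_n)_n$ is a multiple of $\bm i$, then so are $(\Delta_n)_n$ and $(f_n)_n$, by
\eqref{eq:bell}. By induction, the coefficients of $a$ in $\bm\theta^{(t)}$ and
$\bm T^{(t)}$ are multiples of $\bm i$ at all times. Write them as
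$(-1)^t\xi_t\bm i$ and $(-1)^t\frac{1-\sigma}{\sigma\beta}v_t\bm i$, respectively.
Then $\xi_0=0$ and $v_0=\sigma\beta\rho/(1-\sigma)$, and \eqref{eq:alg} becomes
\begin{equation}\label{eq:scalar}
\xi_{t+1}=\sigma\xi_t+(1-\sigma)v_t,\qquad
v_{t+1}=\sigma v_t+(1-\sigma)(F_t+F_{t+1}).
\end{equation}
Here, with $\Delta_1$ and $\tilde p_1$ evaluated at time $t$,
\[
F_t=(-1)^{t+1}\frac{\sigma^2\beta\gamma\Delta_1}{2(1-\sigma)^2}
=\frac\Gamma{2+\gamma\tilde p_1}\cdot
\frac{\sinh2\xi_t+(-1)^t\sinh2Y_t}{\cosh2\xi_t+\cosh2Y_t},\qquad
\Gamma=\frac{\sigma^2\beta\gamma\rho}{(1-\sigma)^2}.
\]
The assumptions of part (a) give $\Gamma\ge\eta H^2/(72(1-\sigma)^2)\ge13$.

\paragraph{Step 3: the oscillation persists.}
We first show by induction that $\xi_t\ge\beta\rho t\sigma^t$, $F_t\ge0$ and
$v_t\ge\sigma^tv_0$. This holds at $t=0$. If it holds at $t$, then
\eqref{eq:scalar} gives $\xi_{t+1}\ge\beta\rho(t+1)\sigma^{t+1}\ge Y_{t+1}\ge0$. So
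$F_{t+1}\ge0$, and therefore $v_{t+1}\ge\sigma v_t$.

Consequently $Y_t\to0$ and $\sinh2Y_t/\sinh2\xi_t\le Y_t/\xi_t\to0$, which gives
\[
F_t=(1+o(1))\,\tfrac\Gamma2\tanh\xi_t .
\]
Since $\tanh\xi\ge\frac34\min\{\xi,1\}$ for $\xi\ge0$, we have
$F_t\ge4\min\{\xi_t,1\}$ for all large $t$. For such $t$, \eqref{eq:scalar} shows
that $\psi_t=\min\{\xi_t,v_t/2,1\}>0$ satisfies
$\psi_{t+1}\ge\min\{(2-\sigma)\psi_t,1\}$. Hence $\xi_t\ge1$ eventually.

The sequence $F_t$ is bounded, and therefore so are $v_t$ and $\xi_t$. Let $\xi_-$
and $\xi_+$ be the lower and upper limits of $\xi_t$. Taking lower and upper limits
in \eqref{eq:scalar} gives $\xi_-\ge\Gamma\tanh\xi_-$ and
$\xi_+\le\Gamma\tanh\xi_+$. The function $\xi/\tanh\xi$ is strictly increasing on
$(0,\infty)$, so $\xi_+\le\xi_-$. Thus $\xi_t$ converges to a limit
$\xi_\infty\ge1$.

\paragraph{Step 4: the root is misled.}
We now have $p_1=(-1)^t\tanh\xi_\infty+o(1)$ and $\tilde p_n=o(1)$ for all $n$. By
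\eqref{eq:bell}, the average $\widehat M_t=\frac13\sum_nM_n$ satisfies
\[
(1-\tfrac\gamma2)\widehat M_t=\tfrac23\rho p_1-\tfrac13\gamma\rho p_1^2+o(1).
\]
Its Ces\`aro means therefore converge to a limit that is at most
$-\frac13\gamma\rho\tanh^2(1)\le-\gamma\rho/6$. The value of $z_0$ is
$-\gamma\rho/12$, so \eqref{eq:mean} gives
\[
\bar\theta_t(o,+1)-\bar\theta_t(o,-1)
=\beta\gamma\sum_{k<t}\Big(\widehat M_k+\frac{\gamma\rho}{12}\Big)\to-\infty .
\]
Identity \eqref{eq:unroll} below holds for every $\eta$. Since the Q-functions are
bounded and $\sum_kk\sigma^k<\infty$, it shows that $\theta_n^{(t)}-\bar\theta_t$
stays bounded. Hence $\pi_n^{(t)}(-1|o)\to1$ for every $n$, which proves (a).

For (b), use (a) when $\eta\ge1000(1-\sigma)^2/H^2$. Otherwise use
Appendix~\ref{app:small} with the same $\W$, at the largest integer $t$ satisfying
\eqref{eq:bandit}. \qed

\subsection{Lazy mixing: proof of Theorem~\ref{thm:lower}(c)}\label{app:lazy}

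Take $N=2$ and $\W=\sigma\I+(1-\sigma)\J$. If $\eta<(1-\sigma)/H^2$, the claim
follows from \eqref{eq:bandit}. So assume that $\beta H\ge1-\sigma$.

At a root $o$, action $-1$ leads to an absorbing state with reward
$1/2+8\varepsilon/H$, and action $+1$ leads to a state $s$. At $s$, action $a$
leads to an absorbing state where agent~1 earns $(1+a)/2$ and agent~2 earns
$(1-a)/2$. For the average reward, action $+1$ at the root loses
$8\gamma\varepsilon\ge4\varepsilon$.

The two local Q-functions at $s$ are $\pm a\gamma H/2$ at all times. The logits
there are thus $\pm a\xi_t$, up to a constant, where
$\xi_t=\beta t\sigma^t\gamma H/2$. Each agent values $s$ at
$\frac{\gamma H}2\tanh\xi_t\ge0$, and \eqref{eq:mean} gives
\begin{equation}\label{eq:root}
\bar\theta_t(o,+1)-\bar\theta_t(o,-1)
=\beta\gamma\Big(\frac{\gamma H}2\sum_{k<t}\tanh\xi_k-8\varepsilon t\Big).
\end{equation}
At least $\frac1{2(1-\sigma)}$ integers $k$ lie in
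$[\frac1{1-\sigma},\frac2{1-\sigma}]$, and each has $\xi_k\ge\frac14(2/3)^6$. So
for $t>2/(1-\sigma)$, the first term in the parentheses is at least
$c_2H/(1-\sigma)$, with a universal $c_2>0$. Take
$t=\lfloor c_2H/(8(1-\sigma)\varepsilon)\rfloor$, which exceeds $2/(1-\sigma)$ if
$c'$ is small. Then \eqref{eq:root} is nonnegative. Some agent therefore picks $+1$
with probability at least $1/2$, and its gap is at least $2\varepsilon$. \qed

\section{Proof of key lemmas}\label{app:lemmas}

\subsection{Proof of Lemma~\ref{lm:var}}

Let $v=R^\pi h$, so that $\gamma P^\pi v=v-h$. By Jensen's inequality,
\[
\Var_\pi(\gamma Pv)\le\gamma P^\pi(v^2)-(v-h)^2\le-(I-\gamma P^\pi)(v^2)+2vh .
\]
Applying $R^\pi$ gives
$R^\pi\Var_\pi(\gamma Pv)\le2\norm v_\infty R^\pi|h|\le2\norm{R^\pi|h|}_\infty^2$,
which is the first claim.

For $a\sim\pi(\cdot|s)$ and $z\ge0$, the event $-\log\pi(a|s)>\log|\cA|+z$ has
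probability at most $e^{-z}$. So $\ip\pi{(\log\pi)^2}\le L^2+2L+2\le5L^2$, which
bounds $\norm{\log\pi}_\pi$.

Finally, $\norm r_\pi\le\sqrt H/2$, and $V^\pi=R^\pi h$ with $0\le h\le2$. Hence
$\norm{Q^\pi}_\pi\le(\frac12+2\sqrt2)H\le4H$. Since $\tau L\le1$, we also get
$\norm{\widetilde Q^\pi}_\pi\le(\frac12+2\sqrt2+\sqrt5)H\le6H$. \qed

\subsection{Proof of Lemma~\ref{lm:pert}}

We have $\pi'/\pi=e^{u-z}$, where $z=\log\ip\pi{e^u}$ and $|u-z|\le2\omega$. The
exponential is $1.3$-Lipschitz on $[-\frac14,\frac14]$, so
$\Var_\pi(\pi'/\pi)\le1.3^2\,\Var_\pi u$. Also
$\ip{\pi'-\pi}f=\mathrm{Cov}_\pi(\pi'/\pi,f)$. Applying Cauchy--Schwarz over
actions and then over states gives
\begin{equation}\label{eq:cov}
R^\pi|\ip{\pi'-\pi}f|\le1.3\,\norm u_\pi\norm f_\pi .
\end{equation}

\paragraph{Parts (a) and (b).}
Let $\Lambda\le H$ be the least number such that
$\norm{R^{\pi'}h}_\infty\le\Lambda\norm{R^\pi h}_\infty$ for all $h\ge0$. Fix
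$h\ge0$, and put $v=R^\pi h$ and $v'=R^{\pi'}h$. The resolvent identity reads
$v'-v=R^{\pi'}\ip{\pi'-\pi}{\gamma Pv}$. By \eqref{eq:cov} and Lemma~\ref{lm:var},
\[
\norm{v'-v}_\infty\le1.3\sqrt2\,\omega\Lambda\norm v_\infty
\le2\omega\Lambda\norm v_\infty .
\]
Hence $\Lambda\le1+2\omega\Lambda$, and so $\Lambda\le4/3$. Together with
\eqref{eq:cov}, this proves (b). For $h\ne0$ it also shows that
\[
\norm{v'}_\infty/\norm v_\infty\in[1-8\omega/3,\,1+8\omega/3]
\subset[e^{-4\omega},e^{4\omega}].
\]
A variance is the least mean squared distance to a constant, so $\Var_{\pi'}f$ and
$\Var_\pi f$ agree within a factor $e^{2\omega}$. Taking $h=\Var_\pi f$ proves (a).

\paragraph{Part (c).}
The Bellman equations for $\pi$ and $\pi'$ give the performance difference identity
\begin{equation}\label{eq:pdl}
h:=(I-\gamma P^\pi)(V^{\pi'}-V^\pi)
=V^{\pi'}-\ip\pi{Q^{\pi'}-\tau\log\pi}
=\ip{\pi'-\pi}{\widetilde Q^{\pi'}}+\tau\KL\pi{\pi'},
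\end{equation}
which holds for any two policies with full support. We have
$\KL\pi{\pi'}\le\KL\pi{\pi'}+\KL{\pi'}\pi=\ip{\pi'-\pi}u$. So \eqref{eq:cov}, part
(a) and Lemma~\ref{lm:var} yield
\[
R^\pi|h|\le1.3\,\norm u_\pi\big(6e^{3/8}H+\tfrac18\big)\le12H\norm u_\pi .
\]
This bounds both $|h|$ and $|V^{\pi'}-V^\pi|=|R^\pi h|$. Since
$Q^{\pi'}-Q^\pi=\gamma PR^\pi h$ and $12\sqrt2\le17$, Lemma~\ref{lm:var} gives the
remaining claim. \qed

\subsection{Proof of Lemma~\ref{lm:cons}}\label{app:cons}

\paragraph{Step 1: movement of the mean policy.}
Fix $k<t$, and put $E_n^{(k)}=q_n^{(k)}-Q_n^{\bar\pi_k}$ and
$e_k=\frac1N\sum_nE_n^{(k)}=\hat q_k-Q^{\bar\pi_k}$. Since $x_k\le1/8$,
Lemma~\ref{lm:pert}(c) gives
\begin{equation}\label{eq:E}
\tn{e_k}_{(k)}\le\max_n\tn{E_n^{(k)}}_{(k)}\le y_k\le4H .
\end{equation}
Let $u_k=\bar\theta_{k+1}-\bar\theta_k=\beta(\hat q_k-\tau\bar\theta_k)$. Up to a
function of $s$, it equals $\beta(\widetilde Q^{\bar\pi_k}+e_k)$. By
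\eqref{eq:mean}, $\tau\bar\theta_k$ is a convex combination of
$0,\hat q_0,\dots,\hat q_{k-1}$. So both $\tau\bar\theta_k$ and $\hat q_k$ take
values in $[-1,2H+1]$, and $\norm{u_k}_\infty\le4\beta H$. Therefore
\begin{equation}\label{eq:u}
\norm{u_k}_{(k)}\le\beta(D_k+y_k),\qquad
\tn{u_k}_{(k)}\le10\beta H\le\frac1{12m}.
\end{equation}
Lemma~\ref{lm:pert} thus applies to each pair $\bar\pi_k,\bar\pi_{k+1}$ with $k<t$.
For all $f$ and $n$, it gives
\begin{equation}\label{eq:drift}
\tn f_{(t)}\le e^{(t-k)/(4m)}\tn f_{(k)},\qquad
\tn{Q_n^{\bar\pi_{k+1}}-Q_n^{\bar\pi_k}}_{(k)}\le17\beta H(D_k+y_k).
\end{equation}

\paragraph{Step 2: unrolling the iteration.}
From \eqref{eq:alg},
\[
\bm T^{(i)}=\W^i\bm q^{(0)}+\sum_{j<i}\W^{i-j}(\bm q^{(j+1)}-\bm q^{(j)}),\qquad
\bm\theta^{(t)}=\beta\sum_{i<t}\alpha^{t-1-i}\W^{t-i}\bm T^{(i)} .
\]
Put $\G_k=w_k(\W^{k+1}-\J)$, so that $\G_0=\bm0$. Substituting the first formula
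into the second gives
\begin{equation}\label{eq:unroll}
(\I-\J)\bm\theta^{(t)}=w_t(\W^t-\J)\bm q^{(0)}
+\sum_{k=1}^{t-1}\G_k\big(\bm q^{(t-k)}-\bm q^{(t-k-1)}\big).
\end{equation}
Write $\bm q^{(k)}=\bar{\bm Q}^{(k)}+\bm E^{(k)}$, where
$\bar{\bm Q}^{(k)}=(Q_n^{\bar\pi_k})_n$. Summing the $\bm E$ terms by parts, we obtain
\begin{equation}\label{eq:parts}
\begin{split}
(\I-\J)\bm\theta^{(t)}={}&w_t(\W^t-\J)\bm q^{(0)}-\G_{t-1}\bm E^{(0)}\\
&+\sum_{k=2}^t\G_{k-1}\big(\bar{\bm Q}^{(t-k+1)}-\bar{\bm Q}^{(t-k)}\big)
+\sum_{k=1}^{t-1}(\G_k-\G_{k-1})\bm E^{(t-k)} .
\end{split}
\end{equation}

\paragraph{Step 3: bounding the matrices.}
We have $\norm{\W^k-\J}_\infty\le\min\{2,\sqrt N\sigma^k\}$. The geometric mean of
these two bounds, with weight $1/\ell$ on the second, gives
$\norm{\W^k-\J}_\infty\le3e^{-k/m}$. Also $w_k\le\beta k\le4\beta me^{k/(4m)}$.
Hence, for $k\ge1$,
\begin{equation}\label{eq:G}
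\norm{\G_{k-1}}_\infty\le\norm{w_k(\W^k-\J)}_\infty\le12\beta m\,e^{-3k/(4m)} .
\end{equation}
We claim that, in addition,
\begin{equation}\label{eq:dG}
\norm{\G_k-\G_{k-1}}_\infty\le51\,\frac{\beta\kappa}m\,e^{-3k/(4m)} .
\end{equation}
When $\kappa=m^2$, this follows from \eqref{eq:G}.

Suppose that $\W$ is lazy, so that its eigenvalues lie in $[0,1]$. We use an
analyticity argument in the spirit of \citet{stein}. Fix $j\ge0$ and a real vector
$\bm v$ with $\norm{\bm v}_\infty\le1$. Let $\varphi(z)$ be any coordinate of
$(\W+z(\W-\I))^{j+1}\bm v$. For $z\in[-1,1]$ the matrix $\W+z(\W-\I)$ is
stochastic, so $|\varphi(z)|\le1$. For complex $|z|\le1$ it is normal with
eigenvalues in the unit disk, so $|\varphi(z)|\le\sqrt N$. The Taylor coefficients
of $\varphi$ are therefore at most $\sqrt N$ in modulus.

Let $d=\lfloor\ell\rfloor\ge1$, so that $2^d\ge N$. The Taylor polynomial of
$\varphi$ of degree $d$ is bounded on $[-\frac12,\frac12]$ by
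$1+\sqrt N2^{-d}\le2$. Bernstein's inequality states that
$|p'(0)|\le d\max_{[-1,1]}|p|$ for polynomials $p$ of degree at most $d$. After
rescaling it gives $|\varphi'(0)|\le4d$, and hence
\[
\norm{\W^j(\W-\I)}_\infty\le\frac{4\ell}{j+1}.
\]
Now take $j=\lfloor k/4\rfloor$ in the identity
\[
\G_k-\G_{k-1}=\beta\alpha^{k-1}(\W^{k+1}-\J)+w_{k-1}(\W^{k-j}-\J)\W^j(\W-\I).
\]
The two terms have norms at most $3\beta e^{-k/m}$ and $48\beta\ell e^{-3k/(4m)}$.
This proves \eqref{eq:dG}.

\paragraph{Step 4: combining the bounds.}
For any $N\times N$ matrix $\bm M$, the triangle inequality gives
\[
\max_n\tn{(\bm M\bm f)_n}_{(t)}\le\norm{\bm M}_\infty\max_n\tn{f_n}_{(t)} .
\]
Apply this to each term of \eqref{eq:parts}. Use \eqref{eq:E}, \eqref{eq:drift},
\eqref{eq:G} and \eqref{eq:dG}, together with $\tn{E_n^{(0)}}_{(0)}\le1$ and
$\tn{q_n^{(0)}}_{(0)}\le5H$. The result is
\[
x_t\le72\mu e^{-t/(2m)}+\sum_{k=1}^te^{-k/(2m)}
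\Big(204\beta\mu(D_{t-k}+y_{t-k})+51\frac{\beta\kappa}my_{t-k}\Big).
\]
Multiplying by $H$ and using $\beta H\mu=\mu^2/m\le\beta H\kappa/m$ proves the
lemma. \qed

\subsection{Proof of Lemma~\ref{lm:opt}}

We use \eqref{eq:E} and \eqref{eq:u}, which were derived under the same hypothesis
\eqref{eq:hyp}.

\paragraph{Step 1: a recursion for $b_k$.}
Put $\widehat V_k=\frac1N\sum_nV_n^{\pi_n^{(k)}}$ and
$\zeta_k=\hat q_k-r-\gamma P\widehat V_k$, so that
$\norm{\zeta_k}_\infty\le\delta$. Set $U_0=0$ and
$U_{k+1}=\alpha U_k+\beta\widehat V_k$, and define $b_k$ by \eqref{eq:path}. Then
$b_0=-\log|\cA|$. By \eqref{eq:mean}, there is a function $z_k(s)$ such that
\begin{equation}\label{eq:step}
\log\bar\pi_{k+1}-\log\bar\pi_k=\beta(\hat q_k-\tau\log\bar\pi_k)-z_k
=\beta(\widetilde Q^{\bar\pi_k}+e_k)-z_k .
\end{equation}
Hence $b_{k+1}=\alpha b_k+\beta(\zeta_k+\widehat V_k)-z_k$. Averaging
\eqref{eq:step} under $\bar\pi_k$ gives
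$z_k=K_k+\beta\ip{\bar\pi_k}{\hat q_k-\tau\log\bar\pi_k}$, where
$K_k=\KL{\bar\pi_k}{\bar\pi_{k+1}}$. Therefore
\[
b_{k+1}=\alpha b_k-K_k+\beta\Big[\zeta_k-\ip{\bar\pi_k}{\zeta_k}
+\frac1N\sum_n\Big(V_n^{\pi_n^{(k)}}
-\ip{\bar\pi_k}{Q_n^{\pi_n^{(k)}}-\tau\log\bar\pi_k}\Big)\Big].
\]
For $k<t$, Lemma~\ref{lm:pert}(c) bounds the bracket in absolute value by
$2\delta+12Hx_k\le2y_k$. Thus, pointwise,
\begin{equation}\label{eq:bsum}
\alpha^{-t}|b_t|\le L+\sum_{k<t}\alpha^{-k-1}(2\beta y_k+K_k).
\end{equation}

\paragraph{Step 2: summing the divergences.}
Let $g_k=V^\star-V^{\bar\pi_k}$, which takes values in $[0,2H]$. Apply
\eqref{eq:pdl} with $\pi=\bar\pi_{k+1}$ and $\pi'=\bar\pi_k$, and substitute for
$\widetilde Q^{\bar\pi_k}$ from \eqref{eq:step}. This gives
\[
\beta(g_k-g_{k+1})=R^{\bar\pi_{k+1}}\Big[K_k+\alpha\KL{\bar\pi_{k+1}}{\bar\pi_k}
-\beta\ip{\bar\pi_{k+1}-\bar\pi_k}{e_k}\Big]\ge K_k-\beta y_k/4 .
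\]
The inequality uses Lemma~\ref{lm:pert}(b), \eqref{eq:E} and \eqref{eq:u}.
Summation by parts yields
\[
\sum_{k<t}\alpha^{-k-1}(g_k-g_{k+1})
=g_0-\alpha^{-t}g_t+\beta\tau\sum_{k<t}\alpha^{-k-1}g_k
\le2H+\beta\tau\sum_{k<t}\alpha^{-k-1}D_k .
\]
Insert both bounds into \eqref{eq:bsum}, and only then take the maximum over
$(s,a)$. This proves \eqref{eq:B}.

\paragraph{Step 3: from $B_t$ to $D_t$.}
By \eqref{eq:path} and $\tau w_t=1-\alpha^t$, every policy $\pi$ satisfies
\[
w_tV^\pi=U_t-R^\pi\big[\KL\pi{\bar\pi_t}+\ip\pi{b_t-\alpha^t\log\pi}\big],
\]
with the convention $0\log0=0$. Divergence and entropy are nonnegative, so
$w_tV^\star\le U_t+\alpha^tHB_t$. For $\pi=\bar\pi_t$, we get
$w_tV^{\bar\pi_t}=U_t-R^{\bar\pi_t}h$ with $|h|\le\alpha^t(L+B_t)$. Hence
\[
w_t\norm{g_t}_\infty\le\alpha^tH(L+2B_t).
\]
The same identities give
\[
w_t\widetilde Q^{\bar\pi_t}
=\alpha^t\log\bar\pi_t-b_t+U_t-\gamma PR^{\bar\pi_t}h .
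\]
Since $U_t$ depends only on $s$, Lemma~\ref{lm:var} yields
\[
w_t\norm{\widetilde Q^{\bar\pi_t}}_{(t)}
\le\alpha^t\big(\sqrt{5H}L+\sqrt HB_t+\sqrt2H(L+B_t)\big)
\le\alpha^tH(4L+3B_t).
\]
As $w_t=\alpha^tL(\lambda_t-1)$, we conclude that
$(\lambda_t-1)D_t\le H(4+3B_t/L)$. Adding $D_t\le6H$ proves \eqref{eq:D}. \qed

\end{document}
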